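# Are Two Random Heads Enough to Prevent Rank Collapse? Separating the Roles of Heads and Masks in Deep MixiT

Claude

*Autonomous unpublished manuscript*

## Abstract

MixiT, introduced by Dong, Noci, Khodak and Li, replaces attention with frozen random perturbations of the identity. Its stability guarantee, a limiting SDE for the token covariance, is derived for one head and no mask, while the model is used with many heads and a causal mask. We show that each of these differences changes the outcome. Let $\tau$ be the depth-to-width ratio and $m$ the sequence length. With one head, the covariance collapses to rank one exponentially in $\tau$. With $H\ge2$ heads and no mask, long sequences never collapse: at arbitrarily large depth, the $k$-th eigenvalue carries a fraction asymptotic to $8(1-1/H)/(\pi^2k^2)$ of the trace, for $1\ll k\ll m$. A causal mask brings collapse back, but at a polynomial rate. For every $H\ge2$, the distance from rank one, averaged over layers, is $\Theta(\tau^{-1/3})$ for $1\ll\tau\ll m^{3/2}$.

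## 1 Introduction

Deep stacks of attention layers tend to push all token representations onto one line. This rank collapse is doubly exponential in depth for pure softmax attention [2], and it causes gradients to vanish [3]. Shaping the attention matrix to be close to the identity slows it down: the token covariance then converges to a stochastic differential equation (SDE) whose time is the depth-to-width ratio [4, 5].

Dong et al. [1] used this principle to design MixiT, whose attention matrices are random, frozen and independent of the input. They derived its covariance SDE and read it as excluding rank collapse. The covariance does have full rank at every finite time, but that does not say how close to rank one it is. Their SDE also omits two features of their model:

- *Several heads*, each with its own random matrix.
- *A causal mask*, which lets information move only to later positions.

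This leaves a question: **does a deep MixiT keep its rank, and do the heads and the mask have any say in it?** The expected covariance is the same for every number of heads, so first-moment calculations cannot answer this. Our contributions are as follows.

- We extend the SDE to several heads and to masks (Theorem 2.1). Its one-head case collapses exponentially (Theorem 3.1).
- We prove that, without a mask, two heads prevent collapse at all depths. The spectrum follows an inverse-square law with an explicit constant (Theorem 3.2).
- We prove that no number of heads prevents collapse on long causal sequences, and that the exact collapse exponent is $1/3$ (Theorem 3.3).

## 2 Models Specification

As in Theorem 2.1 of [1], we study the attention recursion at initialization. The hidden state is $h_\ell\in\mathbb R^{n\times m}$, with width $n$ and sequence length $m\ge2$. The next state stacks the outputs of $H$ heads:

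$$h_{\ell+1}=\Big[\,W^v_{\ell,a}\,h_\ell\,\big(I+n^{-1/2}Y_{\ell,a}\big)\Big]_{a=1}^H .\tag{2.1}$$

The matrices $W^v_{\ell,a}\in\mathbb R^{(n/H)\times n}$ have i.i.d. $\mathcal N(0,1/n)$ entries. Each $Y_{\ell,a}$ is a copy of an $m\times m$ matrix $Y$ with independent columns $Ye_i\sim\mathcal N(0,\Pi_i/m)$. All these matrices are independent.

Here $\Pi_i$ is the orthogonal projection onto the zero-sum vectors supported on the positions visible to token $i$. These positions are $\{1,\dots,m\}$ without a mask and $\{1,\dots,i\}$ with the causal mask. Centering over visible positions follows [5]. The variance $1/(nm)$ is the one used in the covariance theorem of [1] and its proof.

Define

$$K(\Phi)=\mathbb E\,Y^\top\Phi Y=\tfrac1m\operatorname{diag}\big(\operatorname{tr}\Pi_i\Phi\big)_{i\le m}.$$

Let $Y_\tau$ be a matrix Brownian motion with $Y_1\sim Y$. Let $S_\tau$ be an independent symmetric matrix Brownian motion with $d\langle S_{ij},S_{kl}\rangle=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,d\tau$.

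**Theorem 2.1 (Multi-Head Covariance SDE).** *Fix $m$ and $H$, and suppose $h_0^\top h_0/n\to\Phi_0\succ0$ as $n\to\infty$. Then the process $h_{\lfloor\tau n\rfloor}^\top h_{\lfloor\tau n\rfloor}/n$ converges in law, on compact time intervals, to the unique solution of*

$$d\Phi=\Phi^{1/2}\,dS\,\Phi^{1/2}+H^{-1/2}\big(dY^\top\Phi+\Phi\,dY\big)+K(\Phi)\,d\tau .\tag{2.2}$$

*The solution is positive definite at all times.*

For one head and no mask, this is the SDE of [1]. All proofs are in the Appendix.

**Measuring collapse.** Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $\Phi$, and put

$$T=\operatorname{tr}\Phi,\qquad J=\operatorname{tr}K(\Phi),\qquad R=1-\frac{\operatorname{tr}\Phi^2}{T^2},\qquad \eta=1-\frac1H .$$

We have $1-\lambda_1/T\le R\le 2(1-\lambda_1/T)$. So, up to a factor of two, $R$ is the relative squared error of the best rank-one approximation of the hidden state. The quantity $J$ is the rate at which mixing adds to the trace.

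**Inputs.** We assume throughout that

$$\Phi_0\succeq \frac{T_0}{2m}\,I .\tag{2.3}$$

MixiT adds positional embeddings to token embeddings. If both tables are standard Gaussian, an input $x$ gives $(\Phi_0)_{ij}=\delta_{ij}+\mathbf 1[x_i=x_j]$, so every input satisfies (2.3).

The letters $c,C$ denote positive absolute constants. In particular, they do not depend on $m$ or $H$.

## 3 Results

| | One head | Two or more heads |
|---|---|---|
| No mask | exponential collapse | no collapse |
| Causal mask | exponential collapse | collapse at rate $\tau^{-1/3}$ |

*Table 1: Behavior of the covariance SDE on long sequences.*

**One head collapses exponentially.** This case is the baseline. Its mechanism is the classical separation of Lyapunov exponents [12].

**Theorem 3.1 (One Head).** *Let $H=1$, with or without the mask. For $2\le k\le m$ and $\tau\ge0$,*

$$\mathbb E\big[\lambda_k(\Phi_\tau)/T_\tau\big]\le 2e^{-(k-1)\tau/48}.$$

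*Consequently $\mathbb E R_\tau\le Ce^{-\tau/48}$.*

**A second head produces an inverse-square law.** The decay in $k$ becomes polynomial. Without a mask, the decay in depth stops.

**Theorem 3.2 (Inverse-Square Law).** *Let $m\to\infty$. Let $H\ge2$, $\Phi_0$, $k$ and $\tau$ depend on $m$, with $k\to\infty$, $k/m\to0$ and $\liminf\tau>0$. Under the causal mask, assume also that $\tau$ stays bounded. Then $T_\tau/J_\tau$ is bounded in probability, and*

$$\frac{k^2\,\lambda_k(\Phi_\tau)}{(1-1/H)\,J_\tau}\longrightarrow\frac8{\pi^2}\qquad\text{in probability.}$$

*Without a mask, the following also hold.*

*(a) If $\tau\to\infty$, at any speed, then $J_\tau/T_\tau\to1$ in probability.*

*(b) $\mathbb E R_\tau\ge c$ for all $m\ge C$, $H\ge2$ and $\tau\ge1$.*

**The causal mask restores collapse, with exponent $1/3$.** Write

$$\bar R_\tau=\frac1\tau\int_0^\tau\mathbb E R_t\,dt .$$

By Theorem 2.1, this is the wide limit of the expected value of $R$, averaged over the layers of a network of depth $\tau n$.

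**Theorem 3.3 (Causal Collapse).** *Use the causal mask.*

*(a) For all $H\ge1$ and $\tau\ge1$, we have $\bar R_\tau\le C(\tau^{-1/3}+m^{-1/2})$.*

*(b) For all $H\ge2$ and $C\le\tau\le c\,m^{3/2}$,*

$$c\,\tau^{-1/3}\le\bar R_\tau\le C\tau^{-1/3},\qquad c\,\tau^{2/3}\le\tau+\mathbb E\log\frac{T_\tau}{T_0}\le C\tau^{2/3}.$$

## 4 Discussion

**Role of the heads.** A single mixing matrix $M$ acts by the congruence $\Phi\mapsto M^\top\Phi M$, which cannot raise the rank. Several heads average independent congruences, and an average can. In (2.2), a fraction $1/H$ of the drift is the Itô correction of a congruence. The remaining part $\eta K(\Phi)$ supplies new directions, while the value matrices concentrate the spectrum. The inverse-square law is the balance of these effects.

Without a mask, going from two heads to arbitrarily many only doubles the tail of the normalized spectrum. The qualitative change happens at the second head.

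**Role of the mask.** The following picture is informal, but the proof follows it. Near rank one, the value matrices make $\log T$ decrease at rate $1$. Supplying new directions at a small relative rate $\varepsilon$ improves this rate by order $\sqrt\varepsilon$, because a new direction occasionally overtakes the leading one.

Under a causal mask, mixing only passes energy toward the end of the sequence. Discounting position $j$ by $e^{-qj/m}$ turns the model into one with $\varepsilon\asymp1/q$, and changes $\log T$ by at most $q$. The total gain is therefore

$$\min_q\big(q+\tau/\sqrt q\big)\asymp\tau^{2/3}.$$

This gain is also comparable to $\int_0^\tau R_t\,dt$, which gives the exponent $1/3$.

**Relation to the MixiT experiments.** The experiments in [1] use at most 32 layers and widths in the hundreds or more, so $\tau$ is small. Our results do not conflict with the stability observed there.

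## 5 Related work

**Rank Collapse.** Collapse under softmax attention is studied in [2, 3], and the effect of masks in [6]. Fedorov et al. [7] and Koubbi et al. [8] analyze clustering in stochastic limits of normalized softmax transformers, the latter with heads drawn independently. We know of no earlier analysis of the long-time behavior of the MixiT SDE, or of the exponent in Theorem 3.3.

**Stable Signal Propagation.** The covariance SDE framework is due to Li, Nica and Roy [4], and shaped attention to Noci et al. [5]. Theorem 2.1 is a routine extension of their method and of the computation in [1].

**Matrix Diffusions.** With a constant isotropic source in place of the mixing terms, (2.2) becomes the matrix Kesten diffusion, whose stationary law is inverse Wishart [9, 10]. That law suggests the $k^{-2}$ profile.

The closest work is by Gerbino et al. [11], on a complex analogue for monitored quantum systems. They find purification under perfect measurement and an inverse Wishart state under imperfect measurement, which parallels our distinction between one and several unmasked heads. Their approximation neglects fluctuations of the trace and requires a source much stronger than the inverse dimension. MixiT's source is of the order of the inverse dimension. Under the mask it is also not isotropic, so the eigenvalues no longer obey a closed equation. Our proof of Theorem 3.2 uses the method of characteristics, familiar from Dyson Brownian motion [13].

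**Singular Lyapunov Exponents.** Fractional-power corrections to Lyapunov exponents were found for $2\times2$ matrices by Derrida and Hilhorst [14]; see [15] for the diffusion limit. The gain $\sqrt\varepsilon$ above is of this kind. We need it uniformly in the dimension, for a source that depends on the state.

## 6 Conclusion

Heads and masks determine the large-depth behavior of the MixiT covariance. One head loses rank exponentially, two unmasked heads keep it, and a causal mask makes any number of heads lose it again.

**Limitations and future work.** Like the covariance theorem of [1], our results concern the attention recursion at initialization, without MLPs, normalization or skip connections. The width tends to infinity before the sequence length does. Theorem 3.3 controls an average over layers. Its analogue for a single layer, its sharp constant, and the regime $\tau\gg m^{3/2}$ remain open.

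# Appendix

## A Proof of Theorem 2.1

The coefficients of (2.2) are smooth on the positive definite cone, so there is a unique solution up to the exit time from the cone. By Itô's formula, $\log T$ has bounded drift and bounded variance rate. The process $\log\det\Phi$ has constant variance rate, and its drift

$$-\tfrac12m(m+1)+\eta\operatorname{tr}(\Phi^{-1}K)-H^{-1}\mathbb E\operatorname{tr}Y^2$$

is bounded below. On bounded time intervals, the trace therefore stays bounded and the determinant stays away from zero. So the solution never exits.

Given the covariance $\Phi$ at one layer, the next covariance has the law of

$$\sum_a(I+n^{-1/2}Y_a)^\top\Phi^{1/2}\big(H^{-1}I+N_a\big)\Phi^{1/2}(I+n^{-1/2}Y_a),$$

where the matrices $n(H^{-1}I+N_a)$ are independent standard Wishart matrices with $n/H$ degrees of freedom. The increment has mean exactly $K(\Phi)/n$. It equals

$$\Phi^{1/2}\Big(\sum_aN_a\Big)\Phi^{1/2}+\frac1{H\sqrt n}\sum_a\big(Y_a^\top\Phi+\Phi Y_a\big)$$

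up to an error that is $O(1/n)$ in $L^4$, locally uniformly in $\Phi$. The two displayed terms are independent, and $\sqrt n\sum_aN_a$ has the covariance of $S_1$.

Thus $n$ times the mean and covariance of the increment converge locally uniformly to the coefficients of (2.2), and $n$ times its fourth moment tends to zero. These conditions imply convergence in law of a Markov chain to a well-posed diffusion [16]. Apply this result up to the exit from compact subsets of the cone, and then let the subsets increase. ∎

## B Drift estimates

Call a centered Gaussian matrix $Y$ *admissible* if $\mathbb E\langle X,Y\rangle^2\le\|X\|_F^2/m$ for all $X$. Both noises of Section 2 are admissible. Admissibility survives orthogonal changes of basis, and multiplication of entries by constants in $[0,1]$. This section applies to (2.2) with any admissible $Y$ and $K=\mathbb EY^\top\Phi Y$.

Applying the definition entry by entry gives

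$$\mathbb E\|XYX'\|_F^2\le\tfrac1m\|X\|_F^2\|X'\|_F^2 .\tag{B.1}$$

Hence $0\preceq K\preceq(T/m)I$, and $J=\operatorname{tr}(Q\Phi)$ with $Q=\mathbb EYY^\top\preceq I$. Write

$$\rho=\Phi/T,\qquad \rho_i=\lambda_i/T,\qquad g=J/T\in[0,1].$$

The generator is $\mathcal L=\mathcal L_v+H^{-1}\mathcal L_c+\eta\,\partial_K$. Here $\partial_Kf=\langle\nabla f,K\rangle$, while $\mathcal L_vf$ and $\mathcal L_cf$ are the expected coefficients of $s^2$ in

$$f(\Phi+s\,\Phi^{1/2}S\Phi^{1/2})\qquad\text{and}\qquad f\big((I+sY)^\top\Phi(I+sY)\big),$$

with $S\sim S_1$. For symmetric $X$ we have $\mathbb E\,SXS=X+(\operatorname{tr}X)I$. The variance rate $\Gamma(f)$ of $f(\Phi_t)$ satisfies

$$0\le\Gamma(f)-2\operatorname{tr}\big[(\Phi\nabla f)^2\big]\le\tfrac4m\|\Phi\nabla f\|_F^2 .\tag{B.2}$$

We integrate drift inequalities by localization. Passing to the limit is justified by Fatou's lemma for nonnegative functions. In the other cases it is justified by dominated convergence, since the process differs by a bounded amount from one with bounded drift and variance rate.

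**Lemma B.1.** *We have*

$$-1+R+g-\tfrac2m\le\mathcal L\log T\le-1+R+g,\tag{B.3}$$

$$\mathcal L\sqrt R\ge\eta\,\frac{(g-1/m)_+}{\sqrt R}-g\sqrt R-2R-\frac4m .\tag{B.4}$$

*Proof.* Since $\mathcal LT=J$ and $\Phi\nabla\log T=\rho$, (B.3) follows from (B.2).

Let $U=RT^2=2\sum_{i<j}\lambda_i\lambda_j$, and work in an eigenbasis of $\Phi$. Direct computation gives

$$\mathcal L_vU=-U,\qquad \partial_KU=2T\operatorname{tr}\big((I-\rho)K\big)\ge2T^2(g-1/m)_+ .$$

By Cauchy–Binet,

$$U(M^\top\Phi M)\ge2\sum_{i<j}\lambda_i\lambda_j(M_{ii}M_{jj}-M_{ij}M_{ji})^2,$$

with equality at $M=I$. For $M=I+sY$, the $s^2$ coefficient of each square is at least $2(Y_{ii}Y_{jj}-Y_{ij}Y_{ji})$, whose mean is at least $-4/m$. So $\mathcal L_cU\ge-4U/m$.

Next, $\Phi\nabla\log U=\operatorname{diag}(w)$, where $w_i=2\lambda_i(T-\lambda_i)/U\in[0,1]$ and $\sum_iw_i=2$. Put $p=\sum_i\rho_i^2=1-R$. By (B.2) and (B.3),

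$$\mathcal L\log R\ge\frac{2\eta(g-1/m)_+}{R}-2g-\frac8m+2p-1-|w|^2,\qquad\Gamma(\log R)\ge2\sum_i(w_i-2\rho_i)^2 .$$

Since $|w|^2\le2$ and $\sum_iw_i\rho_i\le1$,

$$2p-1-|w|^2+\tfrac12\sum_i(w_i-2\rho_i)^2=4p-1-\tfrac12|w|^2-2\sum_iw_i\rho_i\ge-4R .$$

Substituting into $\mathcal L\sqrt R=\frac12\sqrt R\,\big(\mathcal L\log R+\frac14\Gamma(\log R)\big)$ and using $R\le1$ gives (B.4). ∎

The next lemma tests the covariance against one or two random vectors. This makes the estimates independent of $m$.

**Lemma B.2.** *Suppose $g\le\varepsilon\le1$ on the whole cone, and let $\chi=\min\{1,\sqrt{\varepsilon/R}\}$. Then*

$$\mathbb E\log(T_t/T_0)\le-t+6t\sqrt\varepsilon+2 .\tag{B.5}$$

*If $m\ge8$, then also*

$$\mathbb E\int_0^t\chi_s\,ds\ge\frac t{40}-\frac1{10}\log\frac2\varepsilon .\tag{B.6}$$

*Proof.* For $j\in\{1,2\}$, let $\Xi$ be a standard Gaussian $m\times j$ matrix, and define

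$$W=\Xi^\top\rho\,\Xi+\varepsilon I_j,\qquad F_j(\Phi)=\mathbb E_\Xi\log\det(TW),\qquad u_j=\varepsilon\,\mathbb E_\Xi\operatorname{tr}W^{-1}.$$

We claim that

$$\mathcal LF_j\le-\tfrac12j(j+1)+(j+3)u_j .\tag{B.7}$$

The matrix $TW$ is linear in $\Phi$, so $F_j$ is concave. Hence $\mathcal L_cF_j\le\partial_KF_j$, and $\mathcal LF_j\le\mathcal L_vF_j+\partial_KF_j$.

For the value term, put $X=\rho^{1/2}\Xi W^{-1/2}$ and $P=X^\top X=I-\varepsilon W^{-1}$. Then

$$\mathcal L_vF_j=-\tfrac12\mathbb E\big\|X^\top SX+\varepsilon\operatorname{tr}(\rho S)W^{-1}\big\|_F^2 .$$

Averaged over $S$, the cross term of the square is $4\varepsilon\operatorname{tr}(\rho XW^{-1}X^\top)\ge0$. Therefore

$$\mathcal L_vF_j\le-\tfrac12\mathbb E\big[(\operatorname{tr}P)^2+\operatorname{tr}P^2\big]\le-\tfrac12j(j+1)+(j+1)u_j .$$

For the source term, work in an eigenbasis of $\rho$, and let $\xi_i\in\mathbb R^j$ be the rows of $\Xi$. By sign symmetry,

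$$\partial_KF_j=\sum_i\frac{K_{ii}}T\,\mathbb E\,\xi_i^\top W^{-1}\xi_i+g\,u_j .$$

Gaussian integration by parts gives

$$\mathbb E\,\xi_i^\top W^{-1}\xi_i=\mathbb E\Big[\operatorname{tr}W^{-1}-\rho_i\big((\operatorname{tr}W^{-1})\,\xi_i^\top W^{-1}\xi_i+\xi_i^\top W^{-2}\xi_i\big)\Big]\le\frac{u_j}\varepsilon .$$

So $\partial_KF_j\le2u_j$, which proves (B.7).

To bound $u_j$, note that for $\Sigma\succeq0$ and a standard Gaussian vector $\xi$,

$$\mathbb E\frac\varepsilon{\varepsilon+\xi^\top\Sigma\xi}=\varepsilon\int_0^\infty\frac{e^{-\varepsilon s}\,ds}{\sqrt{\det(I+2s\Sigma)}}\le\sqrt{\frac{\pi\varepsilon}{2\operatorname{tr}\Sigma}},\tag{B.8}$$

because $\det(I+2s\Sigma)\ge2s\operatorname{tr}\Sigma$.

For $j=1$, taking $\Sigma=\rho$ gives $\mathcal LF_1\le-1+6\sqrt\varepsilon$. By concavity of the logarithm, $F_1-\log T$ lies between $\mathbb E\log\Xi_{11}^2>-1.28$ and $\log2$. This proves (B.5).

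For $j=2$, let $\zeta,\xi$ be the columns of $\Xi$. The Schur complement formula gives

$$(W^{-1})_{22}=\frac1{\varepsilon+\xi^\top\Sigma\xi},\qquad\Sigma=\rho-\frac{\rho\zeta\zeta^\top\rho}{\varepsilon+\zeta^\top\rho\zeta}\succeq0 .$$

Here $\operatorname{tr}\Sigma\ge1-\rho_1\ge R/2$. By (B.8) and symmetry, $u_2\le\min\{2,2\sqrt{\pi\varepsilon/R}\}\le4\chi$. With (B.3) and $m\ge8$, this yields

$$\mathcal L(F_2-2\log T)\le-\tfrac12+20\chi .$$

Since $F_2-2\log T\in[2\log\varepsilon,\,2\log2]$, integration proves (B.6). ∎

## C Proof of Theorem 3.1

Call a solution of $d\Psi=\Psi^{1/2}dS\,\Psi^{1/2}$ a *value process*. If $X$ is a fixed matrix of full column rank, then $X^\top\Psi X$ is again a value process, as one sees by comparing covariances.

Let $dM=M\,dY$ with $M_0=I$, and let $\Psi$ be an independent value process started at $\Phi_0$. By Itô's formula, $M_t^\top\Psi_tM_t$ has the law of (2.2) with $H=1$. Conditioning on the invertible matrix $M_\tau$, it suffices to prove the bound for a value process with an arbitrary positive definite start. Normalize $T_0=1$, and put $a=1/6$.

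Let $\Xi$ be an independent standard Gaussian $m\times k$ matrix, and let $\Delta_t=\det(\Xi^\top\Psi_t\Xi)$. Given $\Xi$, the process $\log\Delta_t$ is a Brownian motion with drift $-k(k+1)/2$ and variance rate $2k$. The AM–GM and Jensen inequalities give $\mathbb E\Delta_0^{a/k}\le1$. Hence

$$\mathbb E\Delta_\tau^{a/k}\le\exp\big(\tau[-a(k+1)/2+a^2/k]\big).$$

Projecting onto the top $k$ eigenvectors shows that $\Delta_\tau\ge\lambda_k^k\det(G)^2$, where $G$ is a standard Gaussian $k\times k$ matrix independent of $\Psi_\tau$. The variable $\det(G)^2$ is a product of chi-squares with $1,\dots,k$ degrees of freedom. By Jensen's inequality, $\mathbb E|\det G|^{2a/k}\ge e^{-1.28a}\ge\frac12$. So $\mathbb E\lambda_k^a\le2\,\mathbb E\Delta_\tau^{a/k}$.

Also $\mathcal L_vT^{-a}\le a(a+1)T^{-a}$, so $\mathbb ET_\tau^{-a}\le e^{a(a+1)\tau}$. By Cauchy–Schwarz,

$$\mathbb E\rho_k\le\mathbb E\rho_k^{a/2}\le\sqrt2\exp\Big(\frac\tau2\Big[-\frac{a(k-1)}2+\frac{3a^2}2\Big]\Big)\le2e^{-(k-1)\tau/48}.$$

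The last claim follows from $R\le\min\{1,2\sum_{k\ge2}\rho_k\}$. ∎

## D Proof of Theorem 3.2

**Step 1: the source does not vanish.** In both models $\operatorname{tr}Q\ge(m-1)/2$, so (2.3) gives $g_0\ge1/8$.

Let $J'=J+T/m$. Then $0\le\mathcal LJ'\le2J'$, and (B.2) gives $\Gamma(J')\le2J'^2+8TJ'/m\le10J'^2$. Together with (B.3), this yields

$$\mathbb E\log(g_t+1/m)\ge-\log8-6t .$$

Since $g_t+1/m\le2$, the variable $1/g_t$ is bounded in probability when $t$ is bounded and $m\to\infty$.

Without a mask we can let $t$ be arbitrary. Put $v=\mathbf 1/\sqrt m$, $\Pi=I-vv^\top$ and $Z=v^\top\Phi v$. Then

$$J=\operatorname{tr}\Pi\Phi,\qquad T=J+Z,\qquad K=(J/m)I .$$

Set $Z'=Z+J/m$ and $r=Z'/J\ge1/m$. We have $\mathcal LJ=(1-1/m)J$ and $\mathcal LZ'\le2J/m$. Using $Y=\Pi Y$ for the first bound below, and (B.2) for the second,

$$\Gamma(\log J)\le2+\frac4m,\qquad\Gamma(\log Z')\ge2\Big(\frac Z{Z'}\Big)^2\ge2-\frac4{mr}.$$

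Because $\Gamma(\log r)\le2\Gamma(\log Z')+2\Gamma(\log J)$, for $m\ge14$ we get

$$\frac{8\,\mathcal Lr^{1/8}}{r^{1/8}}\le\frac2{mr}-1+\frac1m-\frac38\Gamma(\log Z')+\frac58\Gamma(\log J)\le-\frac14+\frac4{mr}.$$

Thus $\mathcal Lr^{1/8}\le-r^{1/8}/32+m^{-1/8}/2$. Since $r_0\le8$,

$$\mathbb E\,r_t^{1/8}\le2e^{-t/32}+16m^{-1/8}.$$

As $1\le1/g\le1+r$, this bounds $1/g_t$ in probability uniformly in $t$, and it proves (a).

**Step 2: a smoothed eigenvalue count.** For $z>0$, define

$$A=\Phi(\Phi+zI)^{-1},\qquad D=\operatorname{tr}A,\qquad B=\operatorname{tr}A(I-A)=-z\,\partial_zD\ge0 .$$

Expanding the resolvent to second order gives

$$\mathcal L_vD=-BD-\operatorname{tr}A^2(I-A),\qquad\partial_KD=z^{-1}\operatorname{tr}\big((I-A)^2K\big),$$

$$\mathcal L_cD=\mathbb E\operatorname{tr}\Big[(I-A)^2Y^\top AY-A^2Y(I-A)Y^\top-2A(I-A)YAY\Big].$$

By (B.1), the first two terms of $\mathcal L_cD$ lie in $[0,D]$ and $[-D,0]$. The third has absolute value at most $2\,\mathbb E\|A^{1/2}YA^{1/2}\|_F^2\le2D^2/m\le2D$. Using $K\preceq(T/m)I$ and $\Phi\nabla D=A(I-A)$, we conclude that

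$$\Big|\mathcal LD+BD-\frac{\eta J}z\Big|\le4D+\frac{2TD}{mz},\qquad\Gamma(D)\le4D .\tag{D.1}$$

**Step 3: contraction along a characteristic.** Let $\delta=k^{-1/3}$. Condition on $\Phi_{\tau-\delta}$, restart time there, and rescale so that $\eta J_0=1$. By Step 1, it suffices to treat starting states with $T_0\le\theta$, uniformly, for each fixed $\theta\ge1$.

Let $\sigma$ be the first time at which $T_t\ge2\theta$ or $|\eta J_t-1|\ge\delta^{1/4}$. Before $\sigma$, both $T$ and $J$ have drift in $[0,2\theta]$ and variance rate at most $16\theta^2$. Doob's inequality gives $\mathbb P(\sigma\le\delta)=O_\theta(\sqrt\delta)$.

Fix $s>0$, put $y=sk$, and define

$$y_t=\frac2{\delta-t+2/y},\qquad z_t=\frac2{y_t^2},\qquad x_t=D(\Phi_t,z_t)-y_t .$$

Then $y_\delta=y$, $\dot y_t=1/z_t$ and $\dot z_t=-y_tz_t$. By (D.1), before $\sigma$ the drift of $x_t$ is $-Bx_t$ plus a term of absolute value at most

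$$\delta^{1/4}\dot y_t+(4+4\theta\dot y_t/m)\,D .$$

Let $N_t=\sqrt{1+x_t^2}+y$, so that $D\le N_t$. The term $-Bx_t$ contributes nonpositively to the drift of $N_t$, and the Itô correction is at most $2D$. So that drift is at most $\delta^{1/4}\dot y_t+(6+4\theta\dot y_t/m)N_t$.

Initially $y_0\le2/\delta$ and $D\le T_0/z_0\le2\theta/\delta^2$, so $|x_0|\le2\theta k^{2/3}$. Gronwall's inequality gives

$$\mathbb EN_{\delta\wedge\sigma}\le\big(y+1+2\theta k^{2/3}+\delta^{1/4}y\big)\,e^{6\delta+4\theta y/m}=y+o(k).$$

Hence $x_\delta/k\to0$ and $\eta J_\delta\to1$ in probability.

**Step 4: recovering the eigenvalues.** Return to the original time, and set $\nu_j=k^2\lambda_j(\Phi_\tau)/(2\eta J_{\tau-\delta})$. Step 3 with $s=z^{-1/2}$ shows that, for every $z>0$,

$$\frac1k\sum_j\frac{\nu_j}{\nu_j+z}\longrightarrow z^{-1/2}=\int_0^\infty\frac\nu{\nu+z}\,\frac{d\nu}{\pi\nu^{3/2}}\qquad\text{in probability.}$$

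The functions $(1+\nu)/(z+\nu)$ span a dense subspace of $C[0,\infty]$, since their closed span contains every power of $(2+\nu)^{-1}$. So the finite measures $k^{-1}\sum_j\frac{\nu_j}{1+\nu_j}\delta_{\nu_j}$ converge weakly in probability. It follows that, for every $b>0$,

$$\frac1k\,\#\{j:\nu_j>b\}\longrightarrow\frac2{\pi\sqrt b}.$$

Therefore $\nu_k\to4/\pi^2$. Since $J_\tau/J_{\tau-\delta}\to1$, this is the stated limit.

If (b) failed, there would be a sequence with $m\to\infty$, $\tau\ge1$ and $\mathbb ER_\tau\to0$. Choose $k\to\infty$ so slowly that $k/m\to0$ and $k^2\,\mathbb ER_\tau\to0$. Since $\lambda_k/T\le R$ and $T_\tau/J_\tau$ is bounded in probability, this contradicts the limit just proved. ∎

## E Proof of Theorem 3.3

**Step 1: triangular form.** Use the orthonormal Helmert basis

$$v_j=\frac{e_1+\dots+e_j-je_{j+1}}{\sqrt{j(j+1)}}\quad(j<m),\qquad v_m=\frac{\mathbf 1}{\sqrt m}.$$

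Then $\Pi_l=\sum_{i<l}v_iv_i^\top$. In this basis,

$$Y_{ij}=m^{-1/2}\sum_{l>i}\xi_{il}\,v_j(l),$$

with i.i.d. standard Gaussians $\xi_{il}$. So $Y$ is upper triangular and has independent rows. Moreover $\operatorname{Var}Y_{ij}\ge1/(2m)$ for $i\le j<m$, because $v_j(j+1)^2\ge1/2$.

**Step 2: discounting late positions.** For $2\le q\le m$, let

$$\Omega=\operatorname{diag}\big(e^{-qj/(2m)}\big)_{j\le m},\qquad\hat\Phi=\Omega\Phi\Omega,\qquad\hat Y=\Omega^{-1}Y\Omega .$$

The process $\hat\Phi$ solves (2.2) in law, with noise $\hat Y$. Since $\hat Y_{ij}=e^{-q(j-i)/(2m)}Y_{ij}$ and $Y$ is upper triangular, $\hat Y$ is admissible. Hats will mark the quantities attached to this process. Clearly $e^{-q}T\le\hat T\le T$.

Independence of the rows gives

$$\hat J=\sum_i\kappa_i\hat\Phi_{ii},\qquad\kappa_i=\sum_{j\ge i}e^{-q(j-i)/m}\operatorname{Var}Y_{ij}.$$

Sum the geometric series, using $x/2\le1-e^{-x}\le x$ on $[0,1]$:

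$$\frac{1-e^{-q(m-i)/m}}{2q}\le\kappa_i\le\frac2q .$$

Since $\sum_ie^{-q(m-i)/m}\hat\Phi_{ii}=e^{-q}T$, we obtain

$$\frac1{2q}\Big(1-e^{-q}\frac T{\hat T}\Big)\le\hat g\le\frac2q .\tag{E.1}$$

**Step 3: upper bounds.** Apply (B.5) to $\hat\Phi$ with $\varepsilon=2/q$. This gives

$$t+\mathbb E\log(T_t/T_0)\le q+\frac{9t}{\sqrt q}+2 .\tag{E.2}$$

By (B.3), the left side is at least $t\bar R_t-2t/m$. Taking $t=\tau$ and $q=\min\{m,2\tau^{2/3}\}$ proves (a) and both upper bounds in (b).

**Step 4: the discounted source is usually of order $1/q$.** From now on, let $H\ge2$ and $\tau\ge3$, and set

$$q=\Lambda\tau^{2/3},\qquad\varepsilon=2/q,$$

where $\Lambda\ge1$ is an absolute constant chosen below. Assume $m\ge8q$, which is a condition of the form $\tau\le cm^{3/2}$. In particular, $\tau/m\le\tau^{1/3}$.

By (2.3), the first $\lfloor m/q\rfloor$ diagonal entries give $\hat T_0\ge T_0/(11q)$. For $t\le\tau$, inequality (E.2) with parameter $\tau^{2/3}$ and inequality (B.3) for $\hat\Phi$ give

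$$\mathbb E\log(T_t/T_0)\le-t+11\tau^{2/3},\qquad\mathbb E\log(\hat T_t/\hat T_0)\ge-t-2\tau^{1/3}.$$

So the nonnegative variable $\log(T_t/\hat T_t)$ has mean at most $13\tau^{2/3}+\log(11q)$.

Let $\mathcal G_t$ be the event $T_t/\hat T_t\le e^q/2$. By Markov's inequality,

$$\mathbb P(\mathcal G_t^c)\le\frac{26}\Lambda+\frac{2\log(11q)}q .$$

As $q\ge\Lambda$, we can fix $\Lambda$ so that this is at most $1/160$. On $\mathcal G_t$, (E.1) gives

$$\hat g-\frac1m\ge\frac1{8q}=\frac\varepsilon{16}.\tag{E.3}$$

**Step 5: lower bound on the growth of the trace.** Apply (B.6) to $\hat\Phi$. For $\tau\ge C$,

$$\mathbb E\int_0^\tau\mathbf 1_{\mathcal G_t}\hat\chi_t\,dt\ge\frac\tau{40}-\frac{\log q}{10}-\frac\tau{160}\ge\frac\tau{160}.$$

Add (B.3) to one half of (B.4), both for $\hat\Phi$. The terms linear in $\hat R$ cancel. Using $\eta\ge1/2$ and (E.3),

$$\hat{\mathcal L}\Big(\log\hat T+\tfrac12\sqrt{\hat R}\Big)\ge-1-\frac4m+\frac{(\hat g-1/m)_+}{4\sqrt{\hat R}}\ge-1-\frac4m+\frac{\sqrt\varepsilon}{64}\,\mathbf 1_{\mathcal G_t}\hat\chi_t .$$

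Integrate, and use $T_\tau\ge\hat T_\tau$ and $T_0\le11q\hat T_0$. Since $\tau\sqrt\varepsilon=\sqrt{2/\Lambda}\,\tau^{2/3}$, for $\tau\ge C$ we get

$$\tau+\mathbb E\log\frac{T_\tau}{T_0}\ge\frac{\tau\sqrt\varepsilon}{64\cdot160}-4\tau^{1/3}-\frac12-\log(11q)\ge c\,\tau^{2/3}.\tag{E.4}$$

**Step 6: from growth to rank.** By (B.3) and (E.4),

$$\mathbb E\int_0^\tau(R_t+g_t)\,dt\ge c\,\tau^{2/3}.$$

It remains to remove $g$. In (B.4), use $\eta\ge1/2$, $R\le1$ and $g\sqrt R\le g/4+R$ to get

$$\mathcal L\sqrt R\ge\frac g4-3R-\frac5m .$$

Since $0\le\sqrt R\le1$, integration gives

$$\mathbb E\int_0^\tau g_t\,dt\le12\,\tau\bar R_\tau+4+20\tau^{1/3}.$$

Therefore $13\,\tau\bar R_\tau\ge c\,\tau^{2/3}-4-20\tau^{1/3}$. For $\tau\ge C$, this is the lower bound on $\bar R_\tau$ in (b). ∎
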